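\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{framed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Ham}{d_{\mathrm H}}
\newcommand{\Ex}{\mathbb{E}}

\title{\textbf{The Cost of Turning Quantum Insertions and Deletions into Corruptions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leahy, Touchette and Yao showed that, by encoding a message chunk by chunk, one can turn a $\delta$ fraction of qubit insertions and deletions into an $O(\sqrt{\delta\log(1/\delta)})$ fraction of corruptions, with a loss in rate of the same order. We show that the optimal exponent for exact, chunk-by-chunk conversions is $2/3$. Corruptions are counted by operator weight, as in standard quantum error correction. For every $\eps$ we construct an encoding of rate at least $1-\eps$, acting on chunks of constant length, under which any $k$ insertions and deletions become an error of weight $O(k\,\eps^{-1/2}\log^2(1/\eps))$. For fixed $\eps$, the encoder and decoder have polynomial size. Conversely, every exact conversion of rate $1-\eps\ge1/2$ that encodes into $n$ qubits, in separate chunks of length at most $k/8$, incurs weight $\Omega(\min\{n,k\,\eps^{-1/2}\})$. For large $n$, the factor $\eps^{-1/2}$ is also necessary without chunks, provided that the encoder maps basis states to basis states and the guarantee holds for all $k$.
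\end{abstract}

\section{Introduction}

Almost all quantum error-correcting codes assume that the receiver knows which qubit is which. One lost or spurious qubit breaks this assumption for the rest of the transmission. It is therefore useful to have a layer between the code and the channel that converts insertions and deletions (insdels, or edits) into ordinary corruptions. Such a layer is called a \emph{channel simulation}. It works with any code, and it has two costs: the rate it gives up, which we call the \emph{overhead}, and the number of corruptions caused by each edit, which we call the \emph{blow-up}.

Classical simulations were constructed by Haeupler, Shahrasbi and Vitercik~\cite{HSV18} from the synchronization strings of Haeupler and Shahrasbi~\cite{HS17}. Leahy, Touchette and Yao~\cite{LTY19} defined quantum insdel channels and carried the method over. For bits and for qubits, the message is cut into chunks and each chunk gets a header. Overhead $\eps$ then calls for chunks of length about $\eps^{-1}\log(1/\eps)$, and one edit can ruin a chunk. Against a $\delta$ fraction of edits, the overhead and the fraction of corruptions balance at $\Theta(\sqrt{\delta\log(1/\delta)})$.

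Later work has concentrated on codes. Classically, hashing the whole message gives efficient codes of rate $1-O(\delta\log^2(1/\delta))$~\cite{CJLW18,Hae19}. Quantum deletion codes have been obtained from permutation-invariant states~\cite{Ouy21}, by attaching position information to erasure codes~\cite{MH21,Hag23}, and from random partitions of classical codes~\cite{EAB26}. Isometric embeddings of the Hamming metric into the edit metric also convert classical codes in a black-box way, but their rate is at most $15/32$ for long binary strings~\cite{BDG25}. We know of no improvement to the square-root trade-off for simulations. It might appear to be optimal, since a header that takes up an $\eps$ fraction of a chunk can be removed by editing an $\eps$ fraction of it.

In this paper, we show that it is not optimal, and we find the right exponent for encoders that work chunk by chunk. We construct a qubit simulation with overhead $\eps$ and blow-up $O(\eps^{-1/2}\log^2(1/\eps))$ (Theorem~\ref{thm:main}). Against a $\delta$ fraction of edits, both costs become
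\[
O\big(\delta^{2/3}\log^{4/3}(1/\delta)\big).
\]
Like the encoder of Ref.~\cite{LTY19}, ours acts on short chunks separately, and it maps basis states to basis states. We prove that either property alone forces blow-up $\Omega(\eps^{-1/2})$ on long transmissions, whatever the decoder (Theorems~\ref{thm:chunked} and~\ref{thm:basis}). With short chunks, one of the two costs is always $\Omega(\delta^{2/3})$. Restricted to basis states, the proofs give the same bounds for deterministic classical simulations. Ref.~\cite{HSV18} additionally requires symbol-by-symbol delivery, which we do not impose.

All our results concern exact simulations, which have no failure probability. We say that there are $t$ corruptions if the Kraus operators of the simulated channel are linear combinations of operators on $t$ qubits. This is what a $t$-error-correcting code needs. The errors in Ref.~\cite{LTY19} have the further property of lying in a few blocks of consecutive qubits, and ours do not. Our circuits have polynomial size for fixed $\eps$, but they use lookup tables of size exponential in the chunk length.

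The construction has two parts. First, we replace the headers by a weak bias spread over the entire chunk, in the spirit of the watermarks of Davey and MacKay~\cite{DM01}. A bias of $\sqrt\eps$ per bit costs only $O(\eps)$ in rate, and it survives an $\Omega(\sqrt\eps)$ fraction of edits. It lets the receiver find the chunks, but it does not locate the edits inside them. So, second, we arrange that a shift inside a chunk does little harm. The chunk is split into segments according to its content, and the message bits carried by a segment are addressed by a tag in the segment, irrespective of its position. The addresses come from the assignment algorithm of Berger, Kuszmaul, Polak, Tidor and Wein~\cite{BKPTW22}. Both parts require the decoder to look at the data, which Ref.~\cite{LTY19} takes care to avoid. We do this coherently, and we show that everything the decoder discards is determined by a few adaptively chosen message bits.

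\paragraph{Organization}
Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:sim} defines simulations and proves the lower bound for chunked encoders. Section~\ref{sec:chunk} builds the code for one chunk, and Section~\ref{sec:main} assembles the simulation. Section~\ref{sec:basis} proves the lower bound that does not assume chunks.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $\Ham$ is the Hamming distance. The \emph{positions} of a binary string $u$ are $0,1,\dots,|u|$, where position $p$ is the place after the $p$th bit. The \emph{walk} $W_u(p)$ is the number of ones minus the number of zeros among the first $p$ bits.

An operator on $m$ qubits has \emph{weight at most $t$} if it is a linear combination of operators each of which acts on at most $t$ qubits. The weight of a product is at most the sum of the weights. If $O$ has weight at most $t$, then $\bra{z'}O\ket z=0$ for basis strings with $\Ham(z,z')>t$. A code that corrects $t$ errors corrects every channel whose Kraus operators have weight at most $t$~\cite{KL97}. These are the adversarial corruption channels of Leung and Smith~\cite{LS08}.

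\begin{fact}[Marton~\cite{Mar96}]
\label{fact:marton}
A random string $X\in\bits^n$ of entropy at least $n-s$ can be coupled with a uniform string $Y\in\bits^n$ so that $\Ex\,\Ham(X,Y)\le\sqrt{ns\ln2/2}$. Hence any two subsets of $\bits^n$ of size at least $2^{n-s}$ are at distance at most $\sqrt{2ns\ln 2}$.
\end{fact}

\begin{fact}[Hoeffding~\cite{Hoe63}, McDiarmid~\cite{McD89}]
\label{fact:tails}
The sum of $p$ samples drawn without replacement from a list of $\pm1$ values deviates from its mean by at least $\lambda$ with probability at most $2e^{-\lambda^2/(2p)}$. If a function of $p$ independent variables changes by at most one when one variable changes, then it falls at least $\lambda$ below its mean with probability at most $e^{-2\lambda^2/p}$.
\end{fact}

The next fact is the guarantee for $\frac12$-synchronization strings under minimum relative suffix distance decoding. The constant $q$ is fixed for the rest of the paper.

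\begin{fact}[Haeupler and Shahrasbi~\cite{HS17,HS18}]
\label{fact:sync}
There is an absolute constant $q$ such that, for every $T$, there are a string $S\in[q]^T$, constructible in polynomial time, and a polynomial-time \emph{indexing algorithm} with the following property. Given a string obtained from $S$ by any number $k'$ of insertions and deletions, the algorithm assigns to each symbol an element of $[T]\cup\{\bot\}$. All but at most $4k'$ of the surviving symbols of $S$ receive their original index.
\end{fact}

\section{Channel simulations, and a first lower bound}
\label{sec:sim}

\subsection{Definition of channel simulations}

We use the channels of Ref.~\cite{LTY19}. An \emph{insdel channel with $k$ edits} deletes the qubits in some fixed places and inserts qubits in other fixed places, $k$ in all. The inserted qubits are produced from the deleted ones by an arbitrary quantum channel, and the other qubits arrive untouched and in order. Bob learns how many qubits he has received, which is the role of the padding in Ref.~\cite{LTY19}.

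An \emph{edit operator} $E$ is specified by such places, a value for each deleted bit, and a value for each inserted bit. If the string $x$ has the specified values in the deleted places, then $E\ket x=\ket y$, where $y$ is the edited string. Otherwise $E\ket x=0$. Every Kraus operator of an insdel channel is a linear combination of edit operators with the same places. Conversely, every edit operator is a Kraus operator of an insdel channel, namely the one that discards the deleted qubits and inserts the specified bits.

\begin{definition}[Channel simulation]
\label{def:sim}
A \emph{simulation} consists of an isometry $V$ from $m$ qubits to $n$ qubits, applied by Alice, and a decoding channel into $m$ qubits for each received length, applied by Bob. Its \emph{overhead} is $1-m/n$. It \emph{converts $k$ edits into $t$ errors} if, for every insdel channel with at most $k$ edits, all Kraus operators of the overall channel on $m$ qubits have weight at most $t$. It has \emph{blow-up} $B$ if it converts $k$ edits into $Bk$ errors for every $k\ge0$.
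\end{definition}

By the preceding paragraph, a simulation converts $k$ edits into $t$ errors if and only if
\begin{equation}
\label{eq:DEV}
DEV\text{ has weight at most }t
\end{equation}
for every edit operator $E$ with at most $k$ edits and every Kraus operator $D$ of the corresponding decoder. A decoder that outputs erasure flags fits the definition once the flags are replaced by $\ket0$.

\begin{definition}[Two kinds of encoder]
The encoder is \emph{chunked}, with chunk length $N$, if $V=V_1\otimes\dots\otimes V_T$ for isometries $V_i$ from $\mu$ qubits to $N$ qubits. The $V_i$ may differ from one another. The encoder is \emph{basis-preserving} if it maps each computational basis state to a computational basis state.
\end{definition}

\subsection{A lower bound for chunked encoders}

The attack is to disguise each chunk as a valid encoding of the next one, and then to shift the transmission by one chunk. The following lemma makes the disguise cheap. It is a form of quantum concentration of measure, of the kind studied by Osborne and Winter~\cite{OW09}. We reduce it to the classical statement by passing to leading coordinates, as Dvir and Shpilka~\cite{DS11} do for dimension expanders.

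\begin{lemma}
\label{lem:close}
Let $U,U'$ be subspaces of $(\mathbb C^2)^{\otimes N}$ of dimension at least $2^{N-s}$. There are $\ket u\in U$, $\ket{u'}\in U'$ and an operator $P=\ket{b'}\bra b$ on at most $\sqrt{2Ns\ln2}$ of the qubits, with $b,b'$ basis strings, such that $\bra{u'}P\ket u\ne0$.
\end{lemma}

\begin{proof}
Order the basis strings lexicographically. Let $F$ be the set of strings that are the largest element in the support of some nonzero vector of $U$. Let $F'$ be the set of strings that are the smallest element in the support of some nonzero vector of $U'$. Gaussian elimination gives $|F|=\dim U$ and $|F'|=\dim U'$. By Fact~\ref{fact:marton}, some $x\in F$ and $x'\in F'$ differ on a set $I$ of at most $\sqrt{2Ns\ln2}$ coordinates.

Take the corresponding vectors $\ket u,\ket{u'}$, and let $P=\ket{x'_I}\bra{x_I}$ act on $I$. Replacing $x_I$ by $x'_I$ preserves the order among the strings that agree with $x$ on $I$. So $x'$ is the largest string in the support of $P\ket u$. The supports of $P\ket u$ and $\ket{u'}$ therefore meet in exactly one string.
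\end{proof}

\begin{theorem}
\label{thm:chunked}
Let $0<\eps\le1/2$. Suppose that a simulation with overhead at most $\eps$ has a chunked encoder of chunk length $N$, and converts $k$ edits into $t$ errors, where $8N\le k\le n$. Then
\[
t\ \ge\ \frac1{100}\min\Big\{n,\ \frac k{\sqrt\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
Fix $i<T$. Say that $a\in\bits^\mu$ is \emph{linked} to $a'\in\bits^\mu$ if $\bra{a'}V_{i+1}^\dagger PV_i\ket a\neq0$ for some $P=\ket{b'}\bra b$ on at most $2\sqrt\eps N$ qubits. We claim that more than half of all $a$ are linked to something. If $\mu=N$, then $V_{i+1}$ is onto and we can take $P$ to be the identity. If $\mu<N$, then $s=N-\mu+1\le2\eps N$. Were at least half of the strings unlinked, Lemma~\ref{lem:close} would fail for the span of their encodings and the image of $V_{i+1}$. This proves the claim. In particular, some string and its bitwise complement both have links. One of these two is at distance at least $\mu/2$ from any given string.

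Let $g=\min\{T-1,\lfloor3k/(16\sqrt\eps N)\rfloor\}$. We build two messages $z,z'$, chunk by chunk. Choose $z'_1$ arbitrarily. For $i=1,\dots,g$, choose $z_i$ with $\Ham(z_i,z'_i)\ge\mu/2$ that is linked to some string by an operator $P_i$, and let $z'_{i+1}$ be that string. Choose $z_{g+1}$ arbitrarily, and let $z_i=z'_i=0^\mu$ for $i>g+1$.

Let $E$ be the following edit operator. It applies $P_i$ to chunk $i$ for each $i\le g$, using one deletion and one insertion per affected qubit. It deletes chunk $g+1$, with values given by a string in the support of $V_{g+1}\ket{z_{g+1}}$. It inserts at the front a string in the support of $V_1\ket{z'_1}$. The number of edits is at most $4\sqrt\eps Ng+2N\le k$. The amplitude $\bra{z'}V^\dagger EV\ket z$ factors over the chunks, and every factor is nonzero.

By~\eqref{eq:DEV}, the operator $V^\dagger EV=\sum_D(DV)^\dagger(DEV)$ has weight at most $2t$. Hence $2t\ge\Ham(z,z')\ge g\mu/2\ge gN/4$. Since $8N\le k\le n$, we have $g\ge\min\{T/2,\ 3k/(32\sqrt\eps N)\}$, and the bound follows.
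\end{proof}

\section{Chunks without headers}
\label{sec:chunk}

The construction has one integer parameter $r$. Set
\[
R=2^r,\qquad H=8rR,\qquad N=RH,\qquad L=C_1r,\qquad\Lambda=C_1rR.
\]
Here and below, $C_0,C_1,C_2$ are positive integer constants that depend only on $q$, and $r$ is sufficiently large. The chunks will have length $N$ and redundancy $O(r)$, so that the overhead is $O(R^{-2})$. Each edit will cause $O(rH)=O(r^2R)$ errors.

\subsection{Segments, directories and arches}

The \emph{marker} is the string $0^{r-1}1$. Two occurrences of it cannot overlap. We split any string into \emph{segments} by breaking it after each occurrence of the marker. Splitting at a fixed pattern is familiar from deletion codes~\cite{BGZ18}. A segment is \emph{closed} if it ends with the marker, and only the last segment can fail to be closed. No occurrence of the marker can straddle the end of a closed segment. So a concatenation of closed segments, possibly followed by one that is not closed, splits back into the same segments.

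A segment $u$ is \emph{short} if $|u|\le\Lambda$. The \emph{profile} of a short segment records:
\begin{itemize}
\item its length, whether it is closed, and its first $\min\{L,|u|\}$ bits, called its \emph{tag};
\item the final value, the maximum and the minimum of $W_u$, and the first position of the minimum;
\item the minima of $RW_u(p)-p$ and of $RW_u(p)+p$ over $0\le p\le|u|$.
\end{itemize}
As in Elias's method for extracting random bits~\cite{Eli72}, we partition the segments with a given profile into classes whose sizes are distinct powers of two. We call these classes \emph{types}. There are $2^{O(r)}$ types. For a type $\tau$ of size $2^{b(\tau)}$, fix a bijection with $\bits^{b(\tau)}$, and call the image of a segment its \emph{body}. A body is no longer than its segment, and it is empty if the segment has length at most $L$.

If all segments of a string are short, their list of types is the \emph{directory} of the string. The strings with a given directory correspond bijectively to the choices of bodies.

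\begin{definition}[Arch]
\label{def:arch}
A string $x\in\bits^N$ is \emph{regular} if it has at most $6H$ segments, all of them are short, and those longer than $L$ have distinct tags. A regular string is an \emph{arch with label $a\in[q]$} if:
\begin{enumerate}
\item $W_x(N)=0$;
\item on each segment, either $W_x(p)\ge p/R$ throughout or $W_x(p)\ge(N-p)/R$ throughout;
\item $W_x\le10aH+2H$ everywhere, and $W_x$ has maximum at least $10aH$ on some segment that lies between positions $0.4N$ and $0.6N$.
\end{enumerate}
\end{definition}

All these conditions can be checked from the directory. In a regular string, segments with nonempty bodies have distinct types.

\begin{lemma}
\label{lem:count}
For suitable $C_0$ and $C_1$, there are at least $2^{N-C_0r-1}$ arches with each label.
\end{lemma}

\begin{proof}
Let $M=N/2$ and $h=10aH$; both are even. The binary entropy of $(1+\xi)/2$ is at least $1-\xi^2$. So the number of $u\in\bits^M$ with $W_u(M)=h$ is at least $2^{M-h^2/M}/(M+1)=2^{M-O(r)}$. By Fact~\ref{fact:tails}, all but a fraction $2Me^{-H^2/N}=Ne^{-8r}\le1/2$ of them satisfy $|W_u(p)-ph/M|\le H$ for all $p$.

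Rotate such a string so that it starts at a minimum of $W_u(p)-ph/M$, as in the cycle lemma~\cite{DM47}. The rotated string satisfies $0\le W_u(p)-ph/M\le2H$ for all $p$. At most $M$ strings have the same rotation, so we obtain $2^{M-O(r)}$ rotated strings. Now concatenate one of them with the reversed complement of another. For a suitable $C_0$, this gives at least $2^{N-C_0r}$ strings $x$ with
\[
W_x(N)=0,\qquad W_x(N/2)=h,\qquad \frac{20}R\min\{p,N-p\}\le W_x(p)\le h+2H.
\]
They satisfy $W_x(p)\ge p/R$ for $p\le3N/4$, and $W_x(p)\ge(N-p)/R$ for $p\ge N/4$. Since $\Lambda\le N/10$, every regular one among them is an arch with label $a$.

It remains to bound the probability that a uniform string of length $N$ is not regular. It contains at least $6H$ markers with probability at most $\binom N{6H}R^{-6H}\le(e/6)^{6H}$. Let $\pi_j$ be the probability that $j$ uniform bits contain no marker. For $j\ge r$ we have $\pi_j=\pi_{j-1}-\pi_{j-r}/R\le(1-1/R)\pi_{j-1}$. So some segment is longer than $\Lambda$ with probability at most $N\pi_\Lambda\le Ne^{-(\Lambda-r)/R}$. Two substrings of length $L$ at different positions agree with probability $2^{-L}$, even if they overlap, so the condition on tags fails with probability at most $N^22^{-L}$. As $N\le2^{3r}$, the choice $C_1=C_0+7$ makes the sum of these bounds at most $2^{-C_0r-1}$.
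\end{proof}

Choose $C_2$ so that regular strings have at most $2^{C_2rH}$ different directories, and put
\[
\nu=N-C_2rH-C_0r-2.
\]
At most $2^{C_2rH+\nu}=2^{N-C_0r-2}$ regular strings have fewer than $\nu$ body bits in total. Let $\Omega'_a$ be the set of arches with label $a$ that have at least $\nu$ body bits. Then $|\Omega'_a|\ge2^{N-C_0r-2}$.

\subsection{Addressing the body bits}

Most of the message will consist of $\nu$ one-bit \emph{cells}, each carried by a body bit. We need a rule for pairing cells with body bits that ignores where the segments sit.

A \emph{key} is a pair $(\tau,j)$, where $\tau$ is a type and $j\in[b(\tau)]$. For any string $w$, let $K(w)$ be the set of keys whose type is that of some short segment of $w$. For a regular string, the keys correspond bijectively to the body bits. The next lemma uses the multi-round balls-to-bins algorithm of Ref.~\cite{BKPTW22}, and follows the analysis given there. We need it to succeed only on most inputs, which saves a logarithmic factor.

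\begin{lemma}
\label{lem:match}
One can assign to every set $K$ of keys a partial matching $A(K)$ between the $\nu$ cells and $K$, such that:
\begin{enumerate}
\item $|A(K)\mathbin\triangle A(K')|=O(r\,|K\mathbin\triangle K'|)$ for all $K,K'$;
\item for each $a\in[q]$ and at least half of all $x\in\Omega'_a$, the matching $A(K(x))$ leaves at most $H$ cells unmatched.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta_0=N$ and $\beta_{i+1}=\lceil0.9\beta_i\rceil$. There is a round for each $i$ with $\beta_i>H$, hence $O(r)$ rounds. For round $i$, fix a function that sends all cells and all possible keys to $\beta_i$ bins. In every bin that holds an unmatched cell and an unmatched key of $K$, the round matches the first such cell with the first such key, in a fixed order.

Consider one round, and add one element to the set of unmatched cells and keys that it starts from. Only the bin of that element is affected. If the bin produced a pair before, it still produces one, and one more element is left over. If it produces a pair only now, then one fewer element is left over. If it still produces none, then the new element is left over. In each case the leftover set changes by one element, and the set of pairs by at most two. By the triangle inequality, starting sets that differ in $d$ elements give leftover sets that differ in at most $d$ elements, and sets of pairs that differ in at most $2d$. Summing over the rounds proves the first property.

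For the second, choose the functions uniformly at random, and fix $K$ with $|K|\ge\nu$. Suppose that $u\le\beta_i$ cells are unmatched before round $i$, as is true for $i=0$. If $u\le0.9\beta_i$, then at most $\beta_{i+1}$ are unmatched afterwards. Otherwise, consider these $u$ cells and some $u$ of the unmatched keys. The expected number of bins that hold one of each is at least $(1-e^{-0.9})^2\beta_i>0.35\beta_i$. By Fact~\ref{fact:tails}, this number is at least $0.1\beta_i$ except with probability $e^{-\beta_i/16}$, and then again at most $\beta_{i+1}$ cells remain. So more than $H$ cells remain at the end with probability $O(re^{-H/16})<1/(2q)$. Markov's inequality and a union bound over $a$ give functions with the second property.
\end{proof}

\subsection{The code for one chunk}

Let $\Omega_a$ consist of the $x\in\Omega'_a$ for which at most $H$ cells are unmatched. Membership in $\Omega_a$ depends only on the directory, and $|\Omega_a|\ge2^\mu$ for
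\[
\mu=N-C_0r-3.
\]

\paragraph{Encoding.}
For each directory occurring in $\Omega_a$, extend $A(K(x))$ to a matching that covers all $\nu$ cells. A string $x\in\Omega_a$ is then described by its directory, the body bits that the extended matching does not use, and the contents of the cells. The contents of the cells are unconstrained. So the first two items take at least $2^{\mu-\nu}$ joint values. We select $2^{\mu-\nu}$ of these values and name them by strings of $\mu-\nu=O(rH)$ bits, called \emph{control strings}. This defines an injection
\[
\enc_a:\bits^\mu\to\Omega_a,
\]
whose argument is a control string followed by the $\nu$ cells.

The control string determines the directory. Once it is known, any segment $u$ can be determined by reading the at most $|u|$ cells matched to its keys. We call this \emph{pinning} the segment.

\paragraph{Decoding.}
Let $w$ be an arbitrary string. A short segment of $w$ is \emph{leading} if it is the first of its type. The \emph{value} of a key $(\tau,j)\in K(w)$ is the $j$th body bit of the leading segment of type $\tau$. The \emph{remainder} of $w$ consists of two items. One is its list of segments, with the leading segments replaced by their types and the others written out. The other is the list of values of the keys that $A(K(w))$ leaves unmatched.

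We define $\dec_a(w)$ to be a pair, consisting of an \emph{output} in $\bits^\mu$ and some \emph{garbage}. If $w=\enc_a(z)$ for some $z$, the output is $z$ and the garbage is a blank symbol. Otherwise, each cell matched by $A(K(w))$ receives the value of its key, the other output bits are zero, and the garbage is the remainder. In both cases $w$ can be recovered from the pair, so $\dec_a$ is injective.

The remainder determines whether $w$ is in the image of $\enc_a$. If it is, the remainder also determines the control string and the cells that $A(K(w))$ leaves unmatched. So the following holds in both cases.
\begin{quote}
$(\ast)$\quad Each cell matched by $A(K(w))$ receives the value of its key. The other output bits and the garbage are functions of the remainder.
\end{quote}

\begin{lemma}
\label{lem:chunk}
Let $\mathcal C\subseteq\bits^\mu$ be a subcube obtained by fixing the control string and pinning some segments. For $z\in\mathcal C$, let $w(z)$ be a string whose list of segments consists of the unpinned segments of $\enc_a(z)$ together with some added segments. Suppose that the added segments, and the order of the list, do not depend on $z$. Let $d$ be the total length of the pinned segments and the added segments.

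Then there is a set $J$ of $O(r(d+H))$ coordinates, containing those fixed in $\mathcal C$, with the following property. For $z\in\mathcal C$, the output of $\dec_a(w(z))$ agrees with $z$ outside $J$, while the output on $J$ and the garbage depend only on $z_J$.
\end{lemma}

\begin{proof}
The sets $K=K(\enc_a(z))$ and $K'=K(w(z))$ do not depend on $z\in\mathcal C$. Call a type \emph{involved} if a pinned or added segment has that type. At most $d$ keys have involved types, and they include $K\mathbin\triangle K'$. Let $J$ consist of the control string, the cells that $A(K)$ leaves unmatched, the cells that $A(K)$ matches to keys of involved types, and the cells on which $A(K)$ and $A(K')$ differ. It contains the fixed coordinates, and Lemma~\ref{lem:match} bounds its size.

A cell outside $J$ is matched to the same key by $A(K)$ and by $A(K')$. The type of this key is not involved and has a nonempty body. So it occurs exactly once in $w(z)$, and the value of the key is the content of the cell. Changing that content changes neither the remainder of $w(z)$ nor the value of any other key. The lemma now follows from $(\ast)$.
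\end{proof}

\section{A simulation over qubit insertion-deletion channels}
\label{sec:main}

In a concatenation of arches, the walk returns to zero at the chunk boundaries and rises with slope at least $1/R$ on both sides. One edit can therefore move a minimum by only $O(R)$ places, and it takes $\Omega(H)$ edits to hide it. The heights of the arches spell out a synchronization string. This gives our main result.

\begin{theorem}
\label{thm:main}
For every $0<\eps\le1/2$ there is a chunk length $N=O(\eps^{-1}\log(1/\eps))$ such that, for every multiple $n$ of $N$, there is a simulation on $n$ qubits with overhead at most $\eps$ and blow-up
\[
O\big(\eps^{-1/2}\log^2(1/\eps)\big).
\]
Its encoder is chunked and basis-preserving. For fixed $\eps$, the encoder and decoder are circuits of size polynomial in $n$ and the received length.
\end{theorem}

In particular, any quantum code that corrects $t$ errors becomes a code that corrects $\Omega(t\sqrt\eps/\log^2(1/\eps))$ edits, rounded down, and its rate drops by a factor of only $1-\eps$ (once its length is padded to a multiple of $\mu$).

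\subsection{The protocol}

The overhead of the chunk code is $(C_0r+3)/N=O(R^{-2})$. Take the least sufficiently large $r$ for which this is at most $\eps$. Then $R=O(\eps^{-1/2})$ and $r=O(\log(1/\eps))$, so it suffices to prove blow-up $O(rH)$. Let $T=n/N$, and let $S\in[q]^T$ be the string of Fact~\ref{fact:sync}. We describe the protocol on basis states. Both parties run it coherently.

\begin{framed}
\noindent\textbf{Alice's encoding of $z=(z_1,\dots,z_T)$, with $z_i\in\bits^\mu$}
\begin{enumerate}
\item For $i=1,\dots,T$, replace $z_i$ by $x_i=\enc_{S_i}(z_i)$.
\item Send $x=x_1\cdots x_T$.
\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Bob's decoding of $y$}
\begin{enumerate}
\item Place a \emph{cut} at position $0$. While the last cut $c$ satisfies $c+N/2<|y|$, place the next cut at the leftmost minimum of $W_y$ in the \emph{window} $(c+N/2,\ \min\{c+3N/2,|y|\}]$. The substrings between consecutive cuts are the \emph{pieces}. What follows the last cut is the \emph{tail}.
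\item For the piece between cuts $c$ and $c'$, compute the maximum of $W_y(p)-W_y(c)$ over $c+N/4\le p\le c'-N/4$. Label the piece by the least $a\in[q]$ for which $10aH$ is nearest to this number.
\item Run the indexing algorithm on the sequence of labels.
\item For each $i\in[T]$, if exactly one piece has index $i$, apply $\dec_{S_i}$ to it to obtain the $i$th part of the output. Otherwise let that part be $0^\mu$.
\item Discard the garbage. It consists of the cuts, the indices, the unused pieces, the tail, and the garbage from step~4.
\end{enumerate}
\end{framed}

The map $z\mapsto x$ and the map from $y$ to the output and garbage are injective. For fixed $\eps$, they and their inverses can be computed in polynomial time, using tables for the chunk codes. So they define isometries $V$ and $U$, which have polynomial-size circuits that leave no other workspace behind~\cite{Ben73}. The Kraus operators of the decoder are $D_\gamma=(\mathrm I\otimes\bra\gamma)U$, one for each value $\gamma$ of the garbage.

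\subsection{Finding the chunks}

Fix an edit operator $E$ with $k$ edits. For any message $z$, let $y$ be the result of making these edits in $x$, whether or not the deleted bits have the values that $E$ specifies.

Represent the edits by a monotone lattice path from $(0,0)$ to $(n,|y|)$. It has a diagonal step for each surviving bit, a horizontal step for each deletion, and a vertical step for each insertion. As the point $(p,p')$ moves along the path, the quantities
\begin{equation}
\label{eq:drift}
p'-p\qquad\text{and}\qquad W_y(p')-W_x(p)
\end{equation}
are unchanged by diagonal steps, and change by one at each edit. Fix points $(iN,v_i)$ on the path for $0\le i\le T$, with $v_0=0$ and $v_T=|y|$. Neither the path nor these points depend on $z$. By Definition~\ref{def:arch},
\begin{equation}
\label{eq:valley}
W_x(iN)=0\qquad\text{and}\qquad W_x(p)\ge\mathrm{dist}(p,N\mathbb Z)/R.
\end{equation}

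The \emph{zone} of chunk $i$ is the part of the path between the points numbered $\max\{0,i-5\}$ and $\min\{T,i+4\}$. Let $e_i$ be the number of edits in it, so that $\sum_ie_i\le9k$. Chunk $i$ is \emph{light} if $e_i\le H/100$, and \emph{clean} if $e_i=0$.

\begin{lemma}
\label{lem:cuts}
If chunk $i$ is light, then for every $z$ there is a piece whose two ends are within $3Re_i$ of $v_{i-1}$ and $v_i$, respectively. Its label is $S_i$.
\end{lemma}

\begin{proof}
Write $e=e_i$, and note that $3Re\le0.03N$. Each quantity in~\eqref{eq:drift} varies by at most $e$ within the zone. So the zone covers every position of $y$ within $3N$ of the interval $[v_{i-1},v_i]$. Moreover, if $0$ or $|y|$ is such a position, then the zone extends to that end of the path. Below, $v_j$ always refers to a point in the zone.

Let $c$ be any cut within $2N$ of $[v_{i-1},v_i]$. We claim that there is a point $(p,c)$ in the zone such that
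\begin{equation}
\label{eq:cut}
0\le W_x(p)\le2e,\qquad\text{and}\qquad|c-v_j|\le3Re\ \text{ for some }j.
\end{equation}
This is clear for $c=0$. Otherwise $c$ minimizes $W_y$ over a window covered by the zone. This window either contains $v_T$ or consists of $N$ consecutive positions. Consecutive $v_j$ are at most $N+e$ apart, so the window contains a position within $e$ of some $v_{j'}$. Hence $W_y(c)\le W_y(v_{j'})+e$, which gives $W_x(p)\le2e$. By~\eqref{eq:valley}, $p$ is within $2Re$ of some $jN$, and then $|c-v_j|\le2Re+e$. This proves the claim.

Now start from the last cut at or before $v_{i-1}$. Since $|y|\ge v_{i-1}+N-e$, another cut follows it, so it exceeds $v_{i-1}-3N/2$. By~\eqref{eq:cut}, it is within $3Re$ of $v_{i-2}$ or of $v_{i-1}$. Whenever a cut is within $3Re$ of $v_j$ with $j\in\{i-2,i-1\}$, the next cut exists and is between $N/2$ and $3N/2$ further on. It satisfies~\eqref{eq:cut}, and the only possible index for it is $j+1$. We thus reach consecutive cuts $c,c'$ within $3Re$ of $v_{i-1}$ and $v_i$.

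The positions of $y$ in $[c+N/4,c'-N/4]$ correspond along the path to positions inside $x_i$, and these include all positions of $x_i$ between $0.4N$ and $0.6N$. By Definition~\ref{def:arch} and~\eqref{eq:cut}, the number computed in step~2 lies between $10S_iH-3e$ and $10S_iH+2H+e$. So the label is $S_i$.
\end{proof}

We call this \emph{the piece of chunk $i$}, and denote it by $w_i$. Its length is within $7Re_i$ of $N$. Different light chunks have different pieces, in the same order as the chunks. If chunk $i$ is clean, then $w_i=x_i$, and it lies between $v_{i-1}$ and $v_i$. A piece that belongs to no light chunk is \emph{stray}. Chunk $i$ is \emph{placed} if it is light and $w_i$ is the one and only piece with index $i$.

\begin{lemma}
\label{lem:placed}
For every $z$, there are $O(k/H)$ stray pieces and $O(k/H)$ chunks that are not placed.
\end{lemma}

\begin{proof}
At most $900k/H$ chunks are not light. So the stray pieces have total length at most
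\[
n+k-\sum_{i\text{ light}}(N-7Re_i)\ \le\ k+900kN/H+63Rk\ =\ O(Rk).
\]
Each is longer than $N/2$, so there are $O(k/H)$ of them. By Lemma~\ref{lem:cuts}, the sequence of labels arises from $S$ by $O(k/H)$ insertions and deletions, in which the symbols of the light chunks survive. By Fact~\ref{fact:sync}, only $O(k/H)$ of the pieces $w_i$ fail to receive their own index. A light chunk is placed unless its piece is one of these, or its index is taken by one of these or by a stray piece.
\end{proof}

\subsection{Bounding the weight}

It is not enough that Bob's output be close to $z$ in Hamming distance. The deleted qubits and the garbage go to the environment, and whatever they reveal about $z$ causes phase errors. The same concern leads to history-independent data structures in quantum algorithms~\cite{Amb07}. We bound both kinds of error with one decision tree.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
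Keep $E$ fixed. We describe a decision tree that reads $O(krH)$ bits of $z$. At each leaf, with $J$ the set of coordinates read, the following will hold for all $z$ that reach the leaf:
\begin{enumerate}
\item[(a)] the deleted bits of $x$, the garbage, and Bob's output on $J$ are constant;
\item[(b)] Bob's output agrees with $z$ outside $J$.
\end{enumerate}
This suffices. Indeed, write $b$ for the values read at a leaf, and $b'$ for the output on $J$. Then
\[
D_\gamma EV=\sum\ \ket{b'}\bra b_J\otimes\mathrm I_{[m]\setminus J},
\]
where the sum is over the leaves at which the garbage is $\gamma$ and the deleted bits have the values specified by $E$. This operator has weight $O(krH)$, as required by~\eqref{eq:DEV}. The tree is used only in the analysis, so it may depend on $E$. Recall that a control string has $O(rH)$ bits, and that pinning a segment reads at most $\Lambda=O(H)$ bits.

\medskip\noindent\emph{Stage 1: the edits.}
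Read the control strings of the at most $9k$ chunks that are not clean. A segment of a chunk is \emph{intact} if none of its bits is deleted and nothing is inserted inside it or at either end. At most $2k$ segments are not intact, and none of them is in a clean chunk. Pin them all. The deleted bits are now known.

The string $y$ is now divided, at known positions, into known bits, intact segments of known type, and clean chunks. The net change of the walk across each of these parts is known. So $W_y$ is known at all their ends.

\medskip\noindent\emph{Stage 2: the cuts and labels.}
We determine these from left to right. Suppose that a cut $c$ and the value $W_y(c)$ are known, and that $c+N/2<|y|$. If $c=v_{i-1}$ for a clean chunk $i$, then the next cut is $v_i$ and the label is $S_i$, by Lemma~\ref{lem:cuts}. In this case we read nothing.

Otherwise, read the control strings of the at most three clean chunks whose copies in $y$ meet $[c,c+3N/2]$. Pin the intact segments whose copies contain the first or last position of the window. Every unpinned segment that meets the window now lies inside it, and its profile gives the value and first position of its minimum. So the next cut $c'$ is determined. Pin the intact segments whose copies contain $c+N/4$, $c'-N/4$ or $c'$. This determines $W_y(c')$ and, since profiles record maxima, the label of the piece.

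The second case occurs only for stray pieces and for pieces of chunks that are not clean. By Lemma~\ref{lem:placed}, it occurs $O(k)$ times. So this stage reads $O(k)$ control strings and pins $O(k)$ segments. Afterwards the indices are known, and so is the set of placed chunks.

\medskip\noindent\emph{Stage 3: isolating the pieces.}
Read $z_i$ in full for each chunk that is not placed. By Lemma~\ref{lem:placed}, this takes $O(Nk/H)=O(Rk)$ bits.

Next let chunk $i$ be placed but not clean. Call a segment of $x_i$ \emph{damaged} if it is not intact, or if its copy in $y$ is not contained in $w_i$. Pin the damaged segments, the segment that follows each damaged one, and the first and last segments of $x_i$. At most $2e_i$ segments are not intact. By Lemma~\ref{lem:cuts}, the other damaged segments have total length at most $6Re_i+2\Lambda$, and they lie in a run of damaged segments at the beginning or at the end of $x_i$. So there are at most $2e_i+2$ maximal runs of damaged segments, and the segments pinned here have total length $O(\Lambda e_i)$.

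Every bit of $y$ that is still unknown now comes from a placed chunk and lies in the piece of that chunk. In particular, the tail and all other pieces are known. Hence the unused pieces are constant, and so are the output and garbage of step~4 for every chunk that is not placed. For a chunk that is placed and clean, the output is $z_i$ and the garbage is blank. Both kinds of chunk therefore satisfy (a) and (b).

\medskip\noindent\emph{Stage 4: inside the pieces.}
Again let chunk $i$ be placed but not clean. An unpinned segment of $x_i$ is closed, and so is its predecessor. The two are copied consecutively into $w_i$. So the unpinned segment is also a segment of $w_i$. The stretches of $w_i$ around the unpinned segments are known, and they split into known segments.

Lemma~\ref{lem:chunk} therefore applies. If $\lambda_i$ is the total length of the pinned segments of $x_i$, then the added segments have total length $|w_i|-(N-\lambda_i)$. So the parameter of the lemma is $d_i\le2\lambda_i+7Re_i$. Read the coordinates that the lemma provides. This establishes (a) and (b) for chunk $i$.

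There are at most $9k$ such chunks, and the first three stages give $\sum_id_i=O(\Lambda k)$. So this stage reads $O(krH)$ bits, as does each of the others.
\end{proof}

We can now compare directly with the trade-off of Ref.~\cite{LTY19}.

\begin{corollary}
Let $\delta>0$ be sufficiently small. There are chunked simulations, with chunk length independent of $n$, that have overhead $O(\delta^{2/3}\log^{4/3}(1/\delta))$ and convert $\delta n$ edits into $O(n\,\delta^{2/3}\log^{4/3}(1/\delta))$ errors. Conversely, suppose that $\delta n$ is an integer and that a chunked simulation with chunk length at most $\delta n/8$ converts $\delta n$ edits into $t$ errors. Then its overhead exceeds $\delta^{2/3}$, or $t\ge\delta^{2/3}n/100$.
\end{corollary}

\begin{proof}
Take $\eps=\delta^{2/3}\log^{4/3}(1/\delta)$ in Theorem~\ref{thm:main}, and $\eps=\delta^{2/3}$ in Theorem~\ref{thm:chunked}.
\end{proof}

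\section{Encoders that are not chunked}
\label{sec:basis}

Can an encoder that sees the whole message do better? It can remove all errors when $k$ is small, by using an insdel code. We show that, if it is basis-preserving, it still cannot beat blow-up $\eps^{-1/2}$ on long transmissions.

\begin{theorem}
\label{thm:basis}
Let $0<\eps\le1/2$, and let $n$ exceed an absolute constant. If a simulation on $n$ qubits has a basis-preserving encoder, overhead at most $\eps$ and blow-up $B$, then
\[
B=\Omega\Big(\min\Big\{\frac1{\sqrt\eps},\ \frac{\log n}{\log\log n}\Big\}\Big).
\]
\end{theorem}

With $O(\sqrt\eps n)$ edits, the adversary can make the transmitted string uniform. We then add a little noise and random insertions at every scale, and show that only $o(n)$ orthogonal functions of a uniform string can survive. The Fourier analysis of noise together with shifts goes back to Khot and Naor~\cite{KN06} and Krauthgamer and Rabani~\cite{KR09}. Random edits at many scales were used against locally decodable codes by Blocki et al.~\cite{BCG21}.

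\begin{proof}
Write $V\ket z=\ket{x(z)}$. For each string $y$, let $g(y)$ be any outcome that has positive probability when Bob decodes $\ket y$ and measures in the computational basis. By~\eqref{eq:DEV}, $\Ham(g(y),z)\le Bk$ whenever $y$ arises from $x(z)$ by $k$ edits.

Let $Z\in\bits^m$ be uniform. By Fact~\ref{fact:marton}, we can couple it with a uniform $Y\in\bits^n$ so that $\Ex\,\Ham(x(Z),Y)\le\sqrt\eps n$. Put
\[
\eta=\frac{20\log\log n}{\log n},\qquad\ell=\lceil\log n\rceil,\qquad\theta=\eta/\ell,
\]
and let $\omega(p)$ be the largest power of two dividing $p$. Using fresh randomness, form $Y'$ from $Y$ as follows. Resample each bit independently with probability $\eta$. For $0\le p<n$, insert $a_p$ uniform bits at position $p$. The $a_p$ are independent, $a_0$ is uniform in $\{0,\dots,\lfloor\eta n\rfloor\}$, and $a_p$ is uniform in $\{0,\dots,\lfloor\theta\omega(p)\rfloor\}$ for $p\ge1$. Finally, append uniform bits until the length is $n+\lfloor2\eta n\rfloor$. This is possible because $\sum_{1\le p<n}\omega(p)\le n\ell$.

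The expected number of edits from $x(Z)$ to $Y'$ is at most $(2\sqrt\eps+3\eta)n$. Therefore
\begin{equation}
\label{eq:corr}
\sum_{j=1}^m\Ex\big[(-1)^{Z_j}(-1)^{g(Y')_j}\big]\ \ge\ m-2B(2\sqrt\eps+3\eta)n.
\end{equation}

To bound the left side from above, consider the operator $(\Gamma f)(y')=\Ex[f(Y)\mid Y'=y']$ between the $L^2$ spaces of the two uniform distributions. Let $\phi(i)$ be the new index of the $i$th bit of $Y$. The string $Y'$ is uniform, and it is independent of $\phi$ and of the set of resampled bits. So the characters $\chi_I(y)=(-1)^{\sum_{i\in I}y_i}$ satisfy
\[
\Gamma\chi_I=(1-\eta)^{|I|}\ \Ex_\phi\,\chi_{\phi(I)}.
\]
Thus $\Gamma$ preserves degree, and on degree $d$ it is $(1-\eta)^d$ times an average of isometries. Let $\Delta=\lceil1/\eta\rceil$. Write $\Gamma=\Gamma_{\le}+\Gamma_>$, where the two parts act on the degrees at most $\Delta$ and greater than $\Delta$. Then $\|\Gamma_>\|\le1/e$.

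Let $I=\{i_1<\dots<i_d\}$ with $d\ge1$. The variable $\phi(i_1)$ and the differences $\phi(i_{s+1})-\phi(i_s)$ depend on disjoint sets of the $a_p$, so they are independent. The first takes any given value with probability at most $1/(\eta n)$. If $i_{s+1}-i_s=h$, then some $p$ with $i_s\le p<i_{s+1}$ has $\omega(p)>h/2$. So the corresponding difference takes any given value with probability at most $2/(\theta h)$. Since $\|\Gamma\chi_I\|^2\le\max_{I'}\Pr[\phi(I)=I']$, we get
\[
\sum_{|I|=d}\|\Gamma\chi_I\|^2\ \le\ \frac1\eta\Big(\sum_{h=1}^{n-1}\frac2{\theta h}\Big)^{d-1}\le\ (2\ell^2/\eta)^d.
\]
For large $n$ we have $2\ell^2/\eta\le\log^3n$, and the Hilbert--Schmidt norm satisfies
\[
\|\Gamma_\le\|_{\mathrm{HS}}^2\le2(\log n)^{3\Delta}\le2n^{0.15}\log^3n.
\]

Let $f_j(y)=\Ex[(-1)^{Z_j}\mid Y=y]$. These functions are the images of an orthonormal family under a contraction. So $\|f_j\|\le1$ and $\sum_j\|\Gamma_\le f_j\|^2\le\|\Gamma_\le\|^2_{\mathrm{HS}}$. Since $Y'$ is independent of $Z$ given $Y$, the left side of~\eqref{eq:corr} is at most
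\[
\sum_j\|\Gamma f_j\|\ \le\ \sqrt m\,\|\Gamma_\le\|_{\mathrm{HS}}+m/e\ \le\ m/2
\]
for large $n$, where we used $m\ge n/2$. It follows that $B\ge1/(16\sqrt\eps+24\eta)$.
\end{proof}

\section{Conclusion}

For exact simulations of long transmissions, with encoders that work on short chunks or preserve the basis, the optimal blow-up at overhead $\eps$ is $\eps^{-1/2}$ up to a factor $O(\log^2(1/\eps))$. For encoders with short chunks, the trade-off $\sqrt{\delta\log(1/\delta)}$ of Ref.~\cite{LTY19} thus improves to $\delta^{2/3}$ up to logarithmic factors, and no further.

We have not closed the logarithmic gap, and we have not tried to make the running time polynomial in $1/\eps$. Our lower bounds do not cover encoders that are neither chunked nor basis-preserving. They also rely on exactness, since the amplitude found in Theorem~\ref{thm:chunked} can be exponentially small. A simulation with a small failure probability might have a much smaller blow-up.

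Finally, our decoder spreads the effect of an edit over a superposition of locations. We do not know whether blow-up close to $1/\eps$ is necessary when the corrupted qubits must be determined by the places of the edits alone.

\begin{thebibliography}{BKPTW22}

\bibitem[Amb07]{Amb07} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.}, 37(1), 2007.

\bibitem[BCG+21]{BCG21} J.~Blocki, K.~Cheng, E.~Grigorescu, X.~Li, Y.~Zheng, and M.~Zhu. Exponential lower bounds for locally decodable and correctable codes for insertions and deletions. In \emph{FOCS}, 2021.

\bibitem[BDG+25]{BDG25} S.~Bhattacharya, S.~Dey, E.~Goldenberg, M.~Habib, B.~Haeupler, Karthik C.~S., and M.~Kouck\'y. Constant rate isometric embeddings of Hamming metric into edit metric. arXiv:2504.03605, 2025.

\bibitem[Ben73]{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17(6), 1973.

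\bibitem[BGZ18]{BGZ18} J.~Brakensiek, V.~Guruswami, and S.~Zbarsky. Efficient low-redundancy codes for correcting multiple deletions. \emph{IEEE Trans. Inf. Theory}, 64(5), 2018.

\bibitem[BKPTW22]{BKPTW22} A.~Berger, W.~Kuszmaul, A.~Polak, J.~Tidor, and N.~Wein. Memoryless worker-task assignment with polylogarithmic switching cost. In \emph{ICALP}, 2022. arXiv:2008.10709.

\bibitem[CJLW18]{CJLW18} K.~Cheng, Z.~Jin, X.~Li, and K.~Wu. Deterministic document exchange protocols, and almost optimal binary codes for edit errors. In \emph{FOCS}, 2018.

\bibitem[DM47]{DM47} A.~Dvoretzky and T.~Motzkin. A problem of arrangements. \emph{Duke Math. J.}, 14, 1947.

\bibitem[DM01]{DM01} M.~C. Davey and D.~J.~C. MacKay. Reliable communication over channels with insertions, deletions, and substitutions. \emph{IEEE Trans. Inf. Theory}, 47(2), 2001.

\bibitem[DS11]{DS11} Z.~Dvir and A.~Shpilka. Towards dimension expanders over finite fields. \emph{Combinatorica}, 31(3), 2011.

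\bibitem[EAB26]{EAB26} D.~Elimelech, V.~V. Albert, and A.~Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.

\bibitem[Eli72]{Eli72} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.}, 43(3), 1972.

\bibitem[Hae19]{Hae19} B.~Haeupler. Optimal document exchange and new codes for insertions and deletions. In \emph{FOCS}, 2019.

\bibitem[Hag23]{Hag23} M.~Hagiwara. Quantum deletion codes derived from quantum Reed--Solomon codes. arXiv:2306.13399, 2023.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[HS17]{HS17} B.~Haeupler and A.~Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. In \emph{STOC}, 2017.

\bibitem[HS18]{HS18} B.~Haeupler and A.~Shahrasbi. Synchronization strings: explicit constructions, local decoding, and applications. In \emph{STOC}, 2018.

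\bibitem[HSV18]{HSV18} B.~Haeupler, A.~Shahrasbi, and E.~Vitercik. Synchronization strings: channel simulations and interactive coding for insertions and deletions. In \emph{ICALP}, 2018. arXiv:1707.04233.

\bibitem[KL97]{KL97} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. \emph{Phys. Rev. A}, 55, 1997.

\bibitem[KN06]{KN06} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.

\bibitem[KR09]{KR09} R.~Krauthgamer and Y.~Rabani. Improved lower bounds for embeddings into $L_1$. \emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem[LS08]{LS08} D.~Leung and G.~Smith. Communicating over adversarial quantum channels using quantum list codes. \emph{IEEE Trans. Inf. Theory}, 54(2), 2008.

\bibitem[LTY19]{LTY19} J.~Leahy, D.~Touchette, and P.~Yao. Quantum insertion-deletion channels. arXiv:1901.00984, 2019.

\bibitem[Mar96]{Mar96} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24(2), 1996.

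\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[MH21]{MH21} R.~Matsumoto and M.~Hagiwara. Constructions of $\ell$-adic $t$-deletion-correcting quantum codes. arXiv:2102.04230, 2021.

\bibitem[Ouy21]{Ouy21} Y.~Ouyang. Permutation-invariant quantum coding for quantum deletion channels. arXiv:2102.02494, 2021.

\bibitem[OW09]{OW09} T.~J. Osborne and A.~Winter. A quantum generalisation of Talagrand's inequality. Online research note, 2009.

\end{thebibliography}

\end{document}
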